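# Prediction with expert advice over linear Gaussian channels with memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prediction with expert advice is studied when the losses, fixed in advance by an adversary, are observed through a known causal linear channel with Gaussian noise. The channel may have arbitrary memory, vary with time, and mix the losses of different experts. For every such channel, horizon $n$ and number of experts $m$, the minmax expected positive part of the regret is shown to equal, up to powers of $\log(nm)$, the root mean square error of an associated Kalman prediction problem. The strategy is built on a volume-preserving flow, and its guarantee holds with high probability. The same bound applies to the mean regret. For that criterion it is tight up to logarithms on several canonical channels, but not on all channels. For time-invariant channels with bounded impulse response, the prediction error is evaluated by a Poisson integral, up to a logarithmic change of horizon.

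## 1 Introduction

In prediction with expert advice [Cesa-Bianchi et al., 1997, Cesa-Bianchi and Lugosi, 2006], a decision-maker combines $m\ge2$ experts over $n$ rounds and tries to do nearly as well as the best of them. Bhatt and Kostina [2024] studied this problem when the losses are seen only through a noisy channel, and found the order of the minmax regret for several memoryless channels. They asked which figure of merit of a channel governs the regret, and how estimation error is related to the converse. They also asked what happens when the channel has memory.

We take up these questions for linear Gaussian channels. An adversary fixes $\ell=(\ell_1,\dots,\ell_n)\in[0,1]^{nm}$. Then, at each time $t\in[n]$:

- The decision-maker chooses a distribution $p_t$ on $[m]$, using the past outputs $c^{t-1}$ and private randomness, and incurs the loss $\langle p_t,\ell_t\rangle$.
- The channel outputs a finite-dimensional vector
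$$c_t=\sum_{s\le t}H_{ts}\ell_s+Z_t. \tag{1}$$

The matrices $H_{ts}$ are arbitrary. The noise $(Z_1,\dots,Z_n)$ is centered and jointly Gaussian, with an arbitrary and possibly singular covariance. The decision-maker knows the matrices, the covariance and $n$. This model includes colored noise, intersymbol interference, slow sensors, delays, aggregated reports and cross-talk between experts, in any combination.

The realized regret is
$$R:=\sum_{t=1}^n\langle p_t,\ell_t\rangle-\min_{j\in[m]}\sum_{t=1}^n\ell_{tj}.$$
Writing $R_+=\max\{R,0\}$, we consider
$$\mathrm{Reg}:=\inf_p\sup_\ell\mathsf E[R],\qquad \mathrm{Reg}^+:=\inf_p\sup_\ell\mathsf E[R_+]. \tag{2}$$
The first quantity is the mean regret used by Bhatt and Kostina [2024]. The second does not let lucky realizations of the noise pay for unlucky ones. It also limits high-probability guarantees: if some strategy has $R\le x$ with probability at least $1-1/n$ for every $\ell$, where $x\ge0$, then $\mathrm{Reg}^+\le x+1$.

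Always $\mathrm{Reg}\le\mathrm{Reg}^+$. The two coincide when $Z=0$, since private randomness can then be averaged out. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 1.1 Main results

Denote the lead of expert $i$ over expert $j$ after round $t$ by
$$X_t^{ij}:=\sum_{s\le t}(\ell_{sj}-\ell_{si})=\langle u_t^{ij},\ell\rangle .$$

**Definition 1** *Let $w$ be a strictly positive probability vector on $[n]\times[m]$. Let $\mathrm{mmse}_t^{ij}(w)$ be the conditional variance of $X_t^{ij}$ given $c^{t-1}$ when the inputs $\ell_{sk}$ of (1) are replaced by independent $\mathcal N(0,1/w_{sk})$ variables. The prediction error $\tau$ of the channel is given by*
$$\tau^2:=\max_{i<j}\ \inf_w\ \max_{t\le n}\ \mathrm{mmse}_t^{ij}(w).$$

Each conditional variance is a Kalman prediction error, and the minimization over $w$ is convex. The test inputs are much larger than actual losses. Since $\mathrm{mmse}^{ij}_t(w)\ge1/w_{ti}+1/w_{tj}$, we have $\tau\ge2\sqrt n$.

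Our main result (Theorems 1 and 2) is that **for every channel of the form (1), and all $n$ and $m$,**
$$\frac{\tau}{\sqrt{\log(nm)}}\ \lesssim\ \mathrm{Reg}^+\ \lesssim\ \tau\,\log m\,\sqrt{\log(nm)}. \tag{3}$$
One mean square error therefore controls both achievability and converse. No stationarity, mixing or invertibility is assumed, and unbiased estimates of the losses need not exist.

Suppose next that each expert is observed through its own copy of a time-invariant channel with bounded impulse response. Then $\tau^2\lesssim n\min\{n,1+D_n\}$, where the *effective delay* $D_n$ is given by the explicit formula (11). The reverse inequality holds once the horizon is enlarged by a logarithmic factor (Propositions 2 and 4).

The following rates hold for both $\mathrm{Reg}$ and $\mathrm{Reg}^+$. Here $z$ is the unit delay, and $\widetilde\Theta$ hides powers of $\log(nm)$ and constants depending on $\nu$ or $k$.

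- **Long-range dependent noise.** If the additive noise is $\sigma(1-z)^{-\nu}$ applied to unit white noise started at time 1, with $0\le\nu<1/2$, the regret is
$$\widetilde\Theta\big(\min\{n,\ \sqrt n+\sigma n^{1/2+\nu}\}\big). \tag{4}$$
- **Slow sensors.** If the losses pass through the low-pass filter $(1+\theta(1-z))^{-k}$, with integer $k\ge1$ and $1\le\theta\le n$, and white noise of variance $0<\sigma^2\le n$ is added, the regret is
$$\widetilde\Theta\Big(\sqrt{n\big(1+\sigma^2+\theta(\sigma^2/n)^{1/(2k)}\big)}\Big). \tag{5}$$
- **Echoes.** With unit white noise, $n\ge2$ and $1\le d\le n/(4\log_2n)$, the regret is
$$\widetilde\Theta(\sqrt n)\ \text{ for the filter }1+\tfrac12z^d,\qquad \widetilde\Theta(\sqrt{nd})\ \text{ for the filter }\tfrac12+z^d. \tag{6}$$
These filters have the same magnitude response, and hence the same power-constrained Shannon capacity.

The positive part in (3) cannot be dropped in general. Proposition 3 gives a channel with $\mathrm{Reg}\lesssim\sqrt n$ and $\tau\gtrsim n^{2/3}$.

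### 1.2 Related work

Prediction of individual sequences from noisy observations was studied by Weissman and Merhav [2001], and later by Resler and Mansour [2019] and Bhatt and Kostina [2024, 2025]. The basic tool in this line of work is an estimate of each round's loss that is unbiased given the past. Channel memory takes that tool away.

Noiseless delayed feedback was treated by Weinberger and Ordentlich [2002] and Quanrud and Khashabi [2015]. Cesa-Bianchi et al. [2018] considered bandit losses that are spread over several rounds.

The closest channel-by-channel result is due to Gatmiry and Schneider [2024]. They characterize the two-expert regret by a convex program when each decision sees, without noise, the rounds prescribed by a transitive graph. Their converse superposes Gaussian variables indexed by sets of mutually invisible rounds, and ours uses a similar superposition. Li and Li [2026] study general graphs, including adversaries whose losses are unpredictable from each decision's view. In our model the observations are arbitrary noisy linear measurements. For white noise and for pure delays, the earlier bounds have sharper logarithmic factors than (3).

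Treating noise in cumulative losses as a useful perturbation comes from follow-the-perturbed-leader [Kalai and Vempala, 2005], and was used in private online learning by Agarwal and Singh [2017]. Our estimates also carry a bias chosen by the adversary. The change of variables that handles it is the one behind the work identity of Jarzynski [1997].

The duality between linear estimators and hard-to-detect signals is classical [Donoho, 1994]. Our time-invariant calculation is a Wiener filtering argument [Kailath et al., 2000], and its outcome resembles the Poisson integral constraints of feedback control [Freudenberg and Looze, 1985].

### 1.3 Organization

Section 2 describes the strategy, states its regret bound, applies the bound to time-invariant channels, and then proves it. Section 3 treats the converse in the same order. Section 4 discusses what remains open. Supporting proofs are in the appendices.

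## 2 Achievability

Stack the outputs as $c^{t-1}=H_{<t}\ell+A_{<t}W$, where $W$ is a standard Gaussian vector. Fix a pair of experts and omit its superscript. Write $\|v\|_w^2=\sum_kw_kv(k)^2$, with $k$ ranging over $[n]\times[m]$. Then
$$\begin{aligned}\mathrm{mmse}_t(w)&=\min_g\ \|H_{<t}^\top g-u_t\|_{1/w}^2+\|A_{<t}^\top g\|^2\\&=\max\big\{2\langle u_t,v\rangle-\|v\|_w^2-\|y\|^2:\ H_{<t}v+A_{<t}y=0\big\}.\end{aligned} \tag{7}$$
The first line holds because Gaussian conditional means are linear. It is the squared distance from a vector to a row space. The second line is the squared norm of the projection of that vector onto the corresponding kernel.

We first put the estimation error in a convenient form.

**Proposition 1** *There are known vectors $\phi_t$ with $\|\phi_t\|\le2\tau$, and estimates $Y_t$ computable from $c^{t-1}$ and private randomness, such that for every $\ell\in[0,1]^{nm}$,*
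$$Y_t=X_t+\langle\phi_t,\xi\rangle\ \text{ for all }t,\qquad \xi\sim\mathcal N(h,I),\quad\|h\|\le1. \tag{8}$$

**Proof.** Choose $w$ with $\max_t\mathrm{mmse}_t(w)\le4\tau^2$, and let $g_t$ attain the minimum in (7). With coordinatewise operations, put $\chi_t=(H_{<t}^\top g_t-u_t)/\sqrt w$. Draw a private standard Gaussian vector $W'$ and set
$$Y_t=\langle g_t,c^{t-1}\rangle+\langle\chi_t,W'\rangle.$$
Then (8) holds with $\phi_t=(\chi_t,A_{<t}^\top g_t)$ and $\xi=(\sqrt w\,\ell+W',W)$. Indeed $\|\phi_t\|^2=\mathrm{mmse}_t(w)$ and $\|h\|=\|\ell\|_w\le1$. ■

The estimate $Y_t$ is available before round $t$, although $X_t$ includes that round. The difficulty is that an error of order $\tau$ might be paid again every time the lead changes sign. The next lemma shows that it need only be paid once.

**Lemma 1** *Let $X_0=0,X_1,\dots,X_n$ be fixed reals, and suppose that (8) holds with known vectors satisfying $\|\phi_t\|<\rho$. For each $\beta>0$ there is a randomized rule, not depending on $X$ or $h$, that chooses bets $b_t\in[-1,1]$ from $Y_1,\dots,Y_t$ and has the following property. For each $t$ and $\lambda\ge1$, with probability at least $1-4e^{-\lambda}$,*
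$$|X_t|-\sum_{s\le t}b_s(X_s-X_{s-1})\le\frac{3\lambda}{\beta}+\frac{\beta\rho^2}{2}+2\rho\sqrt\lambda .$$

To pass from pairs to $m$ experts we use a deterministic reduction, proved in Appendix A. It needs no independence between pairs, which is why cross-talk is allowed.

**Lemma 2** *Let $B\ge1$. Suppose that before each round $t$ the decision-maker is given numbers $Y_t^{ij}$ and $b_t^{ij,s}\in[-1,1]$ for all $i<j$ and $0\le s<t$. There is a strategy that has $R\lesssim B\log m$ whenever, for all $i<j$ and $0\le s<t\le n$,*
$$|Y_t^{ij}-X_t^{ij}|\le B,\qquad \sum_{r=s+1}^tb_r^{ij,s}(X_r^{ij}-X_{r-1}^{ij})\ge|X_t^{ij}-X_s^{ij}|-B. \tag{9}$$

The full strategy is:

- Form the estimates of Proposition 1 for every pair of experts.
- Run the rule of Lemma 1 for every pair and every starting time.
- Combine the resulting bets by Lemma 2.

**Theorem 1** *For every channel (1) and $\delta\in(0,1]$ there is a strategy such that, for every $\ell$, with probability at least $1-\delta$,*
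$$R\lesssim\tau\,\log m\,\sqrt{\log(nm/\delta)}.$$
*Consequently $\mathrm{Reg}\le\mathrm{Reg}^+\lesssim\tau\log m\sqrt{\log(nm)}$. For $m=2$, $\mathrm{Reg}^+\lesssim\tau$.*

### 2.1 Application of Theorem 1 to time-invariant channels

Consider the channel
$$c_{tj}=\sum_{k=0}^{t-1}f_k\ell_{t-k,j}+W_{tj},\qquad F(z):=\sum_{k\ge0}f_kz^k\not\equiv0, \tag{10}$$
where the $W_{tj}$ are i.i.d. $\mathcal N(0,1)$ and $|f_k|\le K$ for some $K\ge1$. Write $\tau_n$ for its prediction error at horizon $n$.

Put $r=e^{-1/n}$ and $P_r(\omega)=(1-r^2)/|1-re^{i\omega}|^2$. Let $\mathcal B(z)=\prod_\zeta(z-\zeta)/(1-\bar\zeta z)$, where $\zeta$ runs with multiplicity over the finitely many zeros of $F(rz)$ in the open unit disc. Define
$$D_n:=n\int_{-\pi}^{\pi}P_r(\omega)\log\Big(1+\frac1{n|F(re^{i\omega})|^2}\Big)\frac{d\omega}{2\pi}+n\log\frac1{|\mathcal B(r)|^2}\ \in[0,\infty]. \tag{11}$$

**Proposition 2** *For the channel (10), $\tau_n^2\lesssim n\min\{n,1+D_n\}$.*

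The proof is in Appendix B. The first term of (11) is the cost of noise, and the second is the cost of non-minimum-phase zeros. For instance, if $F$ is a polynomial with no zeros on the unit circle, then
$$\lim_{n\to\infty}D_n=\frac1{F(1)^2}+2\sum_{F(\zeta)=0,\ |\zeta|<1}\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$
We now bound $D_n$ in the three examples. With Theorem 1, this gives the upper bounds in (4)–(6).

#### 2.1.1 Long-range dependent noise

Causal whitening gives $F=(1-z)^\nu/\sigma$. This has no zeros in the open disc, and $|F(re^{i\omega})|\ge(2n)^{-\nu}/\sigma$. Hence $D_n\le\sigma^2(2n)^{2\nu}$.

#### 2.1.2 Slow sensors

Here $F=\sigma^{-1}(1+\theta(1-z))^{-k}$ has no zeros. Put $d=\theta(\sigma^2/n)^{1/(2k)}$. Since $|1+\theta(1-re^{i\omega})|\le2+\theta|\omega|$, the logarithm in the integral is at most
$$4^{2k}\sigma^2/n+\log\big(1+(2d\omega)^{2k}\big).$$
The kernel $P_r$ has mean one and satisfies $nP_r(\omega)\lesssim\omega^{-2}$. Therefore $D_n\le C_k(\sigma^2+d)$.

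#### 2.1.3 Echoes

For $F=1+z^d/2$ we have $|F|\ge1/2$ on the disc, so $D_n\le4$.

For $F=1/2+z^d$ with $d\le n/4$, we have $|F(re^{i\omega})|\ge1/4$. Moreover $\mathcal B(z)=(z^d+\gamma)/(1+\gamma z^d)$ with $\gamma=r^{-d}/2$, so $\mathcal B(r)\ge r^d$. Hence $D_n\le16+2d$.

### 2.2 Proof of Theorem 1

**Proof of Lemma 1.** Set $\phi_0=0$, and interpolate $X_t$ and $\phi_t$ linearly to real times $s\in[0,n]$. Append one nonnegative coordinate to the interpolated vector so that $\|\phi(s)\|=\rho$ for all $s$. Append a private standard Gaussian coordinate to $\xi$, and a zero to $h$.

The curve $\phi$ is continuous and is smooth on each $[t-1,t]$, where $\langle\phi,\dot\phi\rangle=0$. The path $Y(s)=X(s)+\langle\phi(s),\xi\rangle$ for $s\le t$ can be computed from $Y_1,\dots,Y_t$ and the private coordinate.

*The rule.* Let $\Phi(x)=\sqrt{x^2+\rho^2}$ and consider
$$\dot\eta(s)=-\beta\,b(s)\,\dot\phi(s),\qquad b(s)=\Phi'\big(X(s)+\langle\phi(s),\eta(s)\rangle\big),\qquad\eta(0)=\xi. \tag{12}$$
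The decision-maker does not know $\eta$. However, the argument of $\Phi'$ equals $Y(s)+\langle\phi(s),\eta(s)-\xi\rangle$. Thus $\eta-\xi$ starts at zero and solves an equation involving only $Y$ and $\phi$. The bet
$$b_t:=\int_{t-1}^tb(s)\,ds\in[-1,1]$$
can therefore be computed from the available information.

*Volume is preserved.* The vector field in (12) is smooth and globally Lipschitz in $\eta$. Its divergence is $-\beta\Phi''\langle\phi,\dot\phi\rangle=0$. By Liouville's theorem, $\xi\mapsto\eta(t)$ is a diffeomorphism that preserves Lebesgue measure. Here we use that $X$ does not depend on $\xi$.

*The gain is a change of energy.* Since $\langle\phi,\dot\eta\rangle=0$,
$$\frac d{ds}\Big[\Phi(X+\langle\phi,\eta\rangle)+\frac{\|\eta\|^2}{2\beta}\Big]=b\big(\dot X+\langle\dot\phi,\eta\rangle\big)-b\langle\dot\phi,\eta\rangle=b\dot X .$$
The integral of $b\dot X$ over $[0,t]$ is $\sum_{s\le t}b_s(X_s-X_{s-1})$. Choose the deterministic sign $\varsigma\in\{\pm1\}$ with $\varsigma X_t=|X_t|$, and put $\zeta=\eta(t)+\beta\varsigma\phi(t)$. Using $\Phi(x)\ge\varsigma x$ and completing the square gives
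$$|X_t|-\sum_{s\le t}b_s(X_s-X_{s-1})\le\frac{\|\xi\|^2-\|\zeta\|^2}{2\beta}+\frac{\beta\rho^2}2+\Phi(\langle\phi(0),\xi\rangle). \tag{13}$$

*The energy rarely decreases by much.* Let $\Lambda=(\|\xi-h\|^2-\|\zeta\|^2)/2$, and let $d$ be the dimension of $\xi$. The map $\xi\mapsto\zeta$ preserves volume, so
$$\mathsf E[e^\Lambda]=(2\pi)^{-d/2}\int e^{-\|\zeta(\xi)\|^2/2}\,d\xi=1.$$
Also $\langle\phi(0),\xi\rangle\sim\mathcal N(0,\rho^2)$, because only the appended coordinate of $\phi(0)$ is nonzero. By Markov's inequality and Gaussian tail bounds, with probability at least $1-4e^{-\lambda}$,
$$\Lambda\le\lambda,\qquad\langle h,\xi-h\rangle\le\sqrt{2\lambda},\qquad|\langle\phi(0),\xi\rangle|\le\rho\sqrt{2\lambda}.$$
On this event,
$$\tfrac12(\|\xi\|^2-\|\zeta\|^2)=\Lambda+\langle h,\xi-h\rangle+\tfrac12\|h\|^2\le3\lambda,$$
and the last term of (13) is at most $2\rho\sqrt\lambda$. ■

**Completing the proof of Theorem 1.** Take $\lambda=\log(6n^2m^2/\delta)$, $\rho=5\tau$ and $\beta=\sqrt\lambda/\rho$, and set $Y_0=0$. For each pair and each starting time $s$, apply Lemma 1 to $X_t-X_s$, $Y_t-Y_s$ and $\phi_t-\phi_s$, for $t\ge s$.

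By (8), $|Y_t-X_t|\le2\tau(1+\sqrt{2\lambda})$ except with probability $2e^{-\lambda}$. A union bound shows that (9) holds with $B=30\tau\sqrt\lambda$, with probability at least $1-\delta$. Lemma 2 gives the first claim. The second follows by taking $\delta=1/n$, since $R\le n$.

For $m=2$, run a single copy of the rule with $\beta=1/\rho$ and play $p_{t1}=(1+b_t)/2$. Then
$$2R=|X_n^{12}|-\sum_tb_t(X_t^{12}-X_{t-1}^{12}). \tag{14}$$
Lemma 1 gives $\mathbb P(R>3\rho\lambda)\le4e^{-\lambda}$ for every $\lambda\ge1$. Integrating yields $\mathsf E[R_+]\lesssim\tau$. ■

## 3 Converse

The converse uses inputs that shift the lead substantially, yet are hard to distinguish from noise until they have ended.

**Definition 2** *A pulse family of area $a$ consists of a pair $i<j$, a probability vector $\pi$ on $[n]$, and vectors $(v_t,y_t)$ for $t$ in the support of $\pi$, such that:*

1. *$v_t\in\mathbb R^{nm}$ vanishes after round $t$, and $\langle u_t^{ij},v_t\rangle\ge a$;*
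2. *$H_{<t}v_t+A_{<t}y_t=0$ and $\|y_t\|\le1$;*
3. *$\sum_t\pi_tv_t(k)^2\le1$ for every coordinate $k$.*

**Lemma 3** *There is a pulse family of area $\tau/\sqrt2$. No pulse family has area greater than $\sqrt2\,\tau$.*

**Theorem 2** *For every channel (1),*
$$\mathrm{Reg}^+\gtrsim\frac{\tau}{\sqrt{\log(nm)}}. \tag{15}$$
*If a pulse family of area $a\ge1$ satisfies $\sum_t\pi_t\|y_t\|\,\|v_t\|_1\le\kappa a$ for some $\kappa\ge1$, then also*
$$\mathrm{Reg}\gtrsim\frac{a}{\kappa\sqrt{\log(nm)}}. \tag{16}$$

The parameter $\kappa$ measures how much the partly visible pulses oscillate. A decision-maker can gamble on such oscillations and improve its mean at the price of large fluctuations. The following example, proved in Appendix C, shows that this effect can be polynomial.

**Proposition 3** *For $m=2$ and infinitely many $n$, there is a channel (1) with $\mathrm{Reg}\lesssim\sqrt n$ and $\tau\gtrsim n^{2/3}$.*

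### 3.1 Application of Theorem 2 to time-invariant channels

For the channel (10) we place all pulses on expert 2. Condition 2 then says that the noiseless output of $v_t$ before round $t$ has Euclidean norm at most one. Appendix B constructs such pulses for a general impulse response and proves the counterpart of Proposition 2.

**Proposition 4** *For the channel (10) and $n'=n(1+\lceil4\log(4nK)\rceil)$, we have $\tau_{n'}^2\gtrsim n\min\{n,1+D_n\}$.*

In the three examples, explicit pulses give the lower bounds in (4)–(6) through (16), for the mean regret and without changing the horizon. On every channel, the spikes of height $\sqrt n$ at round $t$, with $\pi$ uniform and $y_t=0$, form a family of area $\sqrt n$. We may therefore disregard any family below whose area is less than one.

#### 3.1.1 Long-range dependent noise

Use one pulse of constant height $\gamma\le1$ on all $n$ rounds. Its output at time $s$ is
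$$\frac\gamma\sigma\prod_{i<s}\Big(1-\frac\nu i\Big)\le\frac\gamma\sigma s^{-\nu}.$$
We may take $\gamma=\min\{1,\sqrt{1-2\nu}\,\sigma n^{\nu-1/2}\}$. The area is $n\gamma$, and $\kappa=1$.

#### 3.1.2 Slow sensors

The impulse response is nonnegative with sum $1/\sigma$. Thus one constant pulse of height $\sigma/\sqrt n$ is admissible and has area $\sigma\sqrt n$.

Let $d$ be as in Section 2.1.2, and suppose that $d'=\lfloor d/2\rfloor\ge1$. Use rectangular pulses of length $d'$ and height $\gamma=\sqrt{n/(2d')}$, with $\pi$ uniform on the last $\lceil n/2\rceil$ rounds. Each of the $k$ filter sections has coefficients at most $1/\theta$, so the output during a pulse is at most $\gamma(d'/\theta)^k/\sigma$. Its squared norm is therefore at most $1/2$. The area is $\sqrt{nd'/2}$. Both families have $\kappa=1$.

#### 3.1.3 Echoes

For $F=1/2+z^d$, use the same $\pi$, and put $I=\lceil\log_2n\rceil$ and $\gamma=\frac12\sqrt{n/d}$. Counting backward from round $t$, give the $i$-th block of $d$ rounds the height $\gamma(-1/2)^i$, for $0\le i<I$.

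Up to round $t$ the output cancels, except on the earliest block, where its magnitude is $\gamma2^{-I}$. Also $\|v_t\|^2\le n/3$ and $\|v_t\|_1\le2\gamma d$. This is a family of area $\gamma d/2=\sqrt{nd}/4$, with $\kappa=4$.

### 3.2 Proof of Theorem 2

**Proof of Lemma 3.** Given a family of area $a$ and any $w$, conditions 2 and 3 show that some $t$ has $\|v_t\|_w^2+\|y_t\|^2\le2$. Substituting $\frac a2(v_t,y_t)$ in (7) gives $\mathrm{mmse}_t(w)\ge a^2/2$. This proves the second assertion.

For the first, take a pair attaining the maximum in Definition 1, and restrict $w$ to the compact set where all $w_k\ge1/(2nm)$. By (7), the function $\sum_t\pi_t\mathrm{mmse}_t(w)$ is convex and continuous in $w$, and it is linear in $\pi$. It has a saddle point $(w,\pi)$, with value $\bar\tau^2\ge\tau^2$.

Let $(v_t,y_t)$ be the unique maximizer in (7) at this $w$. The coordinates of $v_t$ after round $t$ vanish, since they enter neither $u_t$ nor the constraint. For $t$ in the support of $\pi$, optimality under scaling gives
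$$\langle u_t,v_t\rangle=\|v_t\|_w^2+\|y_t\|^2=\mathrm{mmse}_t(w)=\bar\tau^2.$$
By uniqueness of the maximizer, $\partial\,\mathrm{mmse}_t/\partial w_k=-v_t(k)^2$. First-order optimality of $w$ against the feasible point $\frac1{2nm}\mathbf 1+\frac12e_k$ yields
$$\tfrac12\sum_t\pi_tv_t(k)^2\le\sum_t\pi_t\|v_t\|_w^2\le\bar\tau^2.$$
Dividing every $(v_t,y_t)$ by $\sqrt2\,\bar\tau$ gives the required family. ■

**The ensemble.** Fix a strategy, extended arbitrarily to all real output sequences, and a pulse family of area $a\ge1$. Put $N=nm$ and $\lambda=10\log N$, and let $0<\epsilon\le1/(4\sqrt\lambda)$. With independent standard Gaussians $g_t$, set
$$x=\epsilon\sum_t\sqrt{\pi_t}\,g_tv_t,\qquad y=\epsilon\sum_t\sqrt{\pi_t}\,g_ty_t,\qquad\ell=\tfrac12\mathbf 1+x .$$
Then $R=\sum_t\langle p_t,x_t\rangle-\min_k\sum_tx_{tk}$.

Let $\mathcal E=\{\|x\|_\infty>1/2\}$ be the event that $\ell$ is not a legal loss sequence. Each coordinate of $x$ has variance at most $\epsilon^2$, so $\mathbb P(\mathcal E)\le2Ne^{-2\lambda}$. Since $|R|\le2\|x\|_1$, Cauchy–Schwarz gives, whatever the decisions are,
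$$\mathsf E\big[|R|\mathbb 1\{\mathcal E\}\big]\le2N\epsilon\sqrt{2N}\,e^{-\lambda}\le\epsilon/100. \tag{17}$$
By condition 1, $\langle u_n^{ij},x\rangle$ is centered Gaussian with variance at least $\epsilon^2a^2$. Restricting the minimum to $i$ and $j$ gives
$$\mathsf E\Big[-\min_k\sum_tx_{tk}\Big]\ge\tfrac12\mathsf E|\langle u_n^{ij},x\rangle|\ge0.39\,\epsilon a. \tag{18}$$

**Proof of (15).** Take $\epsilon=1/(4\sqrt\lambda)$ and, by Lemma 3, $a=\tau/\sqrt2$. Let $\mathsf E'$ denote expectation in an auxiliary experiment where $W$ is replaced by $W+y$.

By condition 2, in that experiment $c^{t-1}$ does not involve $g_s$ for any $s\ge t$. By condition 1, $x_t$ involves only those $g_s$. Hence $\mathsf E'\langle p_t,x_t\rangle=0$, and (17) and (18) give
$$\mathsf E'\big[R_+\mathbb 1\{\mathcal E^C\}\big]\ge0.38\,\epsilon a. \tag{19}$$

We now return to the true channel. Let $R^*=\sup_\ell\mathsf E[R_+]$ for the given strategy. Condition on a value of $g$ outside $\mathcal E$, so that $\ell$ is a fixed legal sequence and $R_+\le n$. The likelihood ratio of the auxiliary noise to the true noise, evaluated at $W+y$, is $\exp(\langle y,W\rangle+\|y\|^2/2)$. Except with probability $e^{-\lambda}$, it is at most
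$$\exp\big(\|y\|\sqrt{2\lambda}+\|y\|^2/2\big)\le\exp\big(\tfrac12+2\lambda\|y\|^2\big).$$
Therefore
$$\mathsf E'[R_+\mid g]\le e^{1/2+2\lambda\|y\|^2}R^*+ne^{-\lambda}.$$
The vector $y$ is centered Gaussian with $\mathsf E\|y\|^2\le\epsilon^2$. Diagonalizing its covariance gives
$$\mathsf E\,e^{2\lambda\|y\|^2}\le(1-4\lambda\epsilon^2)^{-1/2}=2/\sqrt3.$$
Also $ne^{-\lambda}\le\epsilon/10$. Thus (19) implies $0.38\,\epsilon a\le2R^*+\epsilon/10$, and so $R^*\ge\epsilon a/8$.

**Proof of (16).** Take $\epsilon=1/(4\kappa\sqrt\lambda)$ and work with the true channel. By condition 2, the Gaussian variable $g_s+\epsilon\sqrt{\pi_s}\langle y_s,W\rangle$ is uncorrelated with $c^{s-1}$, and hence independent of it.

Let $S_s$ be the inner product of $v_s$ with $(p_1,\dots,p_n)$. By condition 1, it depends only on $c^{s-1}$ and private randomness, and $|S_s|\le\|v_s\|_1$. Consequently
$$\mathsf E\sum_t\langle p_t,x_t\rangle=\epsilon\sum_s\sqrt{\pi_s}\,\mathsf E[g_sS_s]=-\epsilon^2\sum_s\pi_s\mathsf E[\langle y_s,W\rangle S_s]\ge-\epsilon^2\kappa a\ge-\frac{\epsilon a}{10}.$$
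With (17) and (18), this gives $\mathsf E[R\,\mathbb 1\{\mathcal E^C\}]\ge\epsilon a/4$. Some legal sequence therefore has mean regret at least $\epsilon a/4$. ■

## 4 Discussion

For linear Gaussian channels, (3) reduces an adversarial decision problem to a prediction problem with a Gaussian input. The two sides of the projection identity (7) supply the two halves of the result. The minimizer gives the estimates used by the strategy, and the maximizer gives the adversary's pulses.

Several questions remain. We have not determined the exact logarithmic factors in (3); for two experts the gap is of order $\sqrt{\log n}$. We also have not characterized the mean regret on every channel, and Proposition 3 shows that this would require a different figure of merit.

Finally, the flow argument uses Gaussian noise, a known channel, and losses that do not react to the noise. Nonlinear channels with memory, such as finite-state channels, and adaptive adversaries are outside the scope of these results.

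## A Proof of Lemma 2

The strategy runs exponential weights on lazily updated estimates, and adds pairwise side bets that pay for its movement.

**The strategy.** Put $\alpha=1/(4000B)$, $Y_0^{ij}=Y_t^{ii}=0$ and $Y_t^{ji}=-Y_t^{ij}$. At each time $t=0,\dots,n-1$, every pair has a current *run* with a starting time $s\le t$. Initially $s=0$. Define
$$U_t^{ij}=Y_s^{ij},\qquad\tilde q_{tj}=\Big(\sum_ie^{\alpha U_t^{ij}}\Big)^{-1},\qquad q_t=\frac{\tilde q_t}{\|\tilde q_t\|_1},\qquad Q_t^{ij}=q_{ti}q_{tj}.$$
At time $t\ge1$, before these quantities are computed, a pair's run is closed and replaced by one starting at $t$ if

- (i) $|Y_t^{ij}-Y_s^{ij}|>4B$, or
- (ii) $Q_{t-1}^{ij}/Q_s^{ij}\notin[1/2,2]$.

A run starting at $s$ has the fixed stake $\gamma=Q_s^{ij}/4$. Using each pair's current run, play
$$p_{t+1}=q_t+\sum_{i<j}\gamma^{ij}\,b_{t+1}^{ij,s}\,(e_i-e_j). \tag{20}$$
If this is not a distribution, play $q_t$. From now on assume (9), and write $L_t=\sum_{s\le t}\ell_s$.

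**Feasibility.** By (i) and (9), $|U_t^{ij}-X_t^{ij}|\le5B$, and hence $|U_t^{ij}-U_{t-1}^{ij}|\le11B$. Let $q_t^*$ be the distribution proportional to $e^{-\alpha L_t}$. Since $\sum_ie^{\alpha X_t^{ij}}=1/q_{tj}^*$, we have $|\log(\tilde q_{tj}/q^*_{tj})|\le5\alpha B$. Therefore
$$q_{tj}\propto e^{-\alpha\tilde L_{tj}}\quad\text{for some }\tilde L_t\text{ with }\|\tilde L_t-L_t\|_\infty\le5B. \tag{21}$$
In one step, each $q_{tj}$ changes by a factor of at most $e^{22\alpha B}$, so each $Q_t^{ij}$ changes by a factor of at most 2. With (ii), every run current at time $t$ satisfies
$$\gamma^{ij}\le Q_t^{ij}\le16\gamma^{ij}. \tag{22}$$
Thus $\sum_{i\ne j}\gamma^{ij}\le q_{tj}$, and (20) is a distribution.

**Movement.** Define
$$V=\sum_{t=1}^{n-1}\|q_t-q_{t-1}\|_1,\qquad M=\sum_{\text{closed runs}}\gamma\,|Y_t-Y_s|,$$
where $s$ and $t$ are the starting and closing times of the run. We have
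$$\begin{aligned}|\tilde q_{tj}-\tilde q_{t-1,j}|&\le\tilde q_{tj}\,\tilde q_{t-1,j}\sum_i\big|e^{\alpha U_t^{ij}}-e^{\alpha U_{t-1}^{ij}}\big|\\&\le\alpha e^{31\alpha B}\,\tilde q_{tj}\sum_iq_{t-1,i}\,|U_t^{ij}-U_{t-1}^{ij}|,\end{aligned}$$
by the mean value theorem and the bound $\tilde q_{t-1,j}e^{\alpha U_{t-1}^{ij}}\le e^{10\alpha B}q^*_{t-1,i}\le e^{20\alpha B}q_{t-1,i}$. It follows that
$$\|q_t-q_{t-1}\|_1\le\frac{2\|\tilde q_t-\tilde q_{t-1}\|_1}{\|\tilde q_t\|_1}\le4\alpha e^{53\alpha B}\sum_{i<j}Q_{t-1}^{ij}|U_t^{ij}-U_{t-1}^{ij}|.$$
The value $U^{ij}$ changes only when a run closes. Summing over $t$ and using (22) gives
$$V\le128\,\alpha M. \tag{23}$$

**Loss of the base distribution.** Put $\Psi(q)=\alpha^{-1}\sum_jq_j\log q_j$, $q_n=q_{n-1}$ and $J_t=\langle q_t,L_t\rangle+\Psi(q_t)$. By (21), $q_{t-1}$ minimizes $\langle q,\tilde L_{t-1}\rangle+\Psi(q)$. Hence
$$J_t-J_{t-1}-\langle q_{t-1},\ell_t\rangle\ge\langle q_t-q_{t-1},L_t-\tilde L_{t-1}\rangle\ge-6B\|q_t-q_{t-1}\|_1.$$
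Also $J_0=-\alpha^{-1}\log m$ and $J_n\le\min_j\tilde L_{n-1,j}+6B\le\min_jL_{nj}+11B$. Therefore
$$\sum_t\langle q_{t-1},\ell_t\rangle-\min_jL_{nj}\le\frac{\log m}\alpha+11B+6BV. \tag{24}$$

**Gain of the side bets.** By (9), a closed run gains at least $\gamma(|Y_t-Y_s|-3B)$. If it was closed by (i), this is at least $\gamma|Y_t-Y_s|/4$.

If it was closed by (ii), then $2\gamma\le|Q_{t-1}^{ij}-Q_s^{ij}|$. Since $\sum_{i<j}|Q_r^{ij}-Q_{r-1}^{ij}|\le\|q_r-q_{r-1}\|_1$, the stakes of all such runs sum to at most $V/2$.

The runs that never close have total stake at most $1/2$ by (22), so they lose at most $B/2$. The side bets thus gain at least $M/4-\frac32BV-B/2$.

Subtracting this gain from (24) and using (23),
$$R\le\frac{\log m}\alpha+12B+\Big(960\,\alpha B-\frac14\Big)M\le4000B\log m+12B.\qquad■$$

## B Proofs of Propositions 2 and 4

**A factorization.** The function $G(z)=\sqrt n\,F(rz)$ is analytic on a neighborhood of the closed unit disc. Let $O$ be the outer function with $|O|^2=1+|G|^2$ on the circle and $O(0)>0$. Both $O$ and $1/O$ are bounded and analytic in the disc, with real coefficients.

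Put $T=G/O$. The Poisson–Jensen formula gives $T(r)^2=e^{-D_n/n}$. Define
$$\mu=rT(r),\qquad\chi(z)=\frac1{1-rz},\qquad\varphi=(1-\mu zT)\chi,\qquad\psi=\mu\chi/O,$$
so that
$$\chi=z\psi G+\varphi. \tag{25}$$
Norms and inner products below are those of the Hardy space $H^2$, and subscripts denote Taylor coefficients. We have $\langle f,\chi\rangle=f(r)$ for $f\in H^2$, and $|T|^2+|O|^{-2}=1$ on the circle. Expanding the squares gives
$$\|\varphi\|^2+\|\psi\|^2=\varphi(r)=\frac{1-\mu^2}{1-r^2}=:E. \tag{26}$$
Here $E\ge1$, and
$$E=\frac{1-e^{-(2+D_n)/n}}{1-e^{-2/n}}\asymp\min\{n,1+D_n\}.$$
On the circle, $T\overline G=\overline O-1/O$. Hence, for $j\ge1$,
$$\langle\varphi,z^jG\rangle=r^jG(r)-\mu\big(r^{j-1}O(r)-(\chi/O)_{j-1}\big)=\psi_{j-1}. \tag{27}$$

**Proof of Proposition 2.** Substituting $z/r$ for $z$ in (25) gives the formal power series identity
$$\frac1{1-z}=\sqrt n\,\frac zr\,\psi(z/r)\,F(z)+\varphi(z/r).$$
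Apply the strictly causal filter $\sqrt n\,(z/r)\psi(z/r)$ to an expert's outputs. The result estimates that expert's cumulative loss, and the input enters the error through the filter $-\varphi(z/r)$.

Only coefficients of index at most $n$ matter, and the substitution enlarges each of them by a factor of at most $e$. Let $w$ tend to the uniform distribution on the $2n$ coordinates of a pair of experts. By (26), the limiting error variance for their lead is at most
$$2e^2\big(2n\|\varphi\|^2+n\|\psi\|^2\big)\le4e^2nE.\qquad■$$

**Proof of Proposition 4.** Let $L=\lceil4\log(4nK)\rceil$ and $\gamma=\frac12\sqrt{n/E}$, and let $\pi$ be uniform on the $n$ rounds in $(nL,n']$. Give $v_t$ the value $\gamma r^k\varphi_k$ on expert 2 at round $t-k$, for $0\le k<t$. Condition 3 of Definition 2 holds because $\gamma^2\|\varphi\|^2/n\le1/4$.

Suppose first that the pulse were continued over all $k\ge0$. By (26), its area would be $\gamma\varphi(r)=\frac12\sqrt{nE}$. By (27), its output at round $t-j$ would be $\gamma r^j\psi_{j-1}/\sqrt n$. Its output before round $t$ would thus have norm at most $1/2$.

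Since $\gamma|\varphi_k|\le\sqrt n/2$, the omitted terms have total absolute value at most $\Delta=n^{3/2}e^{-L}$. Omitting them changes the area by at most $\Delta$, and the output norm by at most $K\sqrt{n'}\,\Delta\le1/16$. We obtain a pulse family of area $\frac14\sqrt{nE}$ at horizon $n'$. Lemma 3 gives $\tau_{n'}^2\ge nE/32$. ■

## C Proof of Proposition 3

Let $N$ be even, $d=\lceil N^{2/3}\rceil$ and $n=N+d$. Write $x_t=\ell_{t2}-\ell_{t1}$ and $X_t=\sum_{s\le t}x_s$. With a single $W\sim\mathcal N(0,1)$, let
$$c_t=x_t+(-1)^tW\quad(t\le N),\qquad c_t=x_t+W\quad(t>N).$$
The single pulse on expert 2 that equals $(-1)^t$ for $t\le N$ and $1$ afterwards, with $y_n=-1$, has area $d$. Lemma 3 gives $\tau\gtrsim n^{2/3}$.

By (14), it remains to choose $b_t\in[-1,1]$ with $\mathsf E\sum_tb_tx_t\ge|X_n|-O(\sqrt n)$. We use the following *basic rule* on an exactly observed sequence with entries in $[-2,2]$: bet $\tanh(S/\sqrt n)$, where $S$ is the current sum. The potential $\sqrt n\log\cosh(S/\sqrt n)$ shows that it gains at least $|S|-O(\sqrt n)$ at all times up to $n$.

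**Rounds up to $N$.** The sums $x_{2k-1}+x_{2k}$ are observed exactly. So is $W+\bar x_t$, where $\bar x_t=t^{-1}\sum_{s\le t}(-1)^sx_s$. Let $b'_t$ be the basic rule applied to consecutive pairs of rounds. Let $N_0$ be the first even time $t\le N$ with $|X_t|\ge4d$, or $N$ if there is none. Neither $b'_t$ nor $N_0$ depends on $W$.

Put $\epsilon=N^{-1/6}$. For $t\le N_0$, bet
$$b_t=(1-\epsilon)b_t'+\epsilon(-1)^t\sin(W+\bar x_{t-1}),$$
omitting the second term at $t=1$. From $N_0$ to $N$, use a fresh copy of the basic rule on pairs.

We have $\mathsf E\sin(W+x)=e^{-1/2}\sin x$. Let $\Psi_t(S)=t(1-\cos(S/t))$. Then $\Psi_t''\le1/t$. Also $\Psi_t(S)\le\Psi_{t-1}(S)$ for $t\ge2$ and $|S|\le t$, because $1-\cos x\le x\sin x$ on $[-2,2]$. Therefore
$$(-1)^tx_t\sin\bar x_{t-1}\ge\Psi_t(t\bar x_t)-\Psi_{t-1}\big((t-1)\bar x_{t-1}\big)-\frac1{2(t-1)}.$$
Sum this inequality, and use $1-\cos x\ge x^2/3$ on $[-1,1]$ and $\epsilon|X_{N_0}|=O(\sqrt n)$. The expected gain through round $N$ is at least
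$$|X_{N_0}|+|X_N-X_{N_0}|+\tfrac15\epsilon N_0\bar x_{N_0}^2-O(\sqrt n). \tag{28}$$

**The last $d$ rounds.** If $|X_N|\ge d$, bet the sign of $X_N$. This gains exactly $|X_n|-|X_N|$, which together with (28) suffices.

Otherwise, run the basic rule on $c_t-(W+\bar x_N)=x_t-\bar x_N$. Its true gain is at least $|X_n-X_N|-2d|\bar x_N|-O(\sqrt n)$. If $N_0<N$, the first two terms of (28) exceed $|X_N|+3d$, which covers the extra loss $2d|\bar x_N|$. If $N_0=N$, the third term covers it, since
$$2d|\bar x_N|-\tfrac15\epsilon N\bar x_N^2\le\frac{5d^2}{\epsilon N}=O(\sqrt n).$$
In every case the expected total gain is at least $|X_n|-O(\sqrt n)$. ■
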